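# Is Fast Mean-Field Training Faster than Lazy Training in Shallow Neural Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two infinite-width descriptions of a one-hidden-layer network whose neurons start uniformly on the sphere: the mean-field dynamics, which learns features, and the lazy dynamics, which keeps the initial neural tangent kernel (NTK). Glasgow and Bruna showed that finite networks track the former for all time if its loss satisfies $\int_0^\infty\sqrt{L_t}\,dt<\infty$. We ask whether, under this condition, feature learning changes the rate of convergence at all.

For kernels with a power-law spectrum and twice differentiable features, it does not: the mean-field loss is of order $t^{-c}$ exactly when the lazy loss is. No smallness or smoothness of the target is assumed. Consequently, feature learning can raise the loss exponent to $2$ but cannot raise it beyond $2$. For the Gaussian kernel the equivalence fails in both directions. Some targets are learned exponentially fast although their lazy exponent is $1$. Conversely, a generic axially symmetric target that lazy training learns faster than every power has mean-field exponent at most $1$.

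## 1 Introduction

**Mean-Field and Lazy Training:** A network $f(x)=\frac1m\sum_{i\le m}\sigma(w_i^\top x)$ trained by gradient flow has a limit as $m\to\infty$, in which the law of the neurons follows a Wasserstein gradient flow [CB18, MMN18]. Linearizing the network at initialization gives the lazy, or NTK, dynamics instead [JGH18, COB19]. Write $L_t$ and $L_t^{\rm NTK}$ for their excess square losses. The second is an explicit function of the target, whereas little is known in general about the first.

**The Fast Regime:** Glasgow and Bruna [GB26] prove that finite networks stay close to the mean-field network, uniformly in time and polynomially in $m$, provided that
$$S:=\int_0^\infty\sqrt{L_t}\,dt<\infty .$$
This is a condition on the solution of a nonlinear equation, and it does not say which targets are covered. It also bounds the total deformation of the neuron distribution. This suggests the following question.

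> *When the mean-field network converges fast enough that $S<\infty$, would the network with frozen features have converged at the same rate?*

**Our Contributions:** The answer depends on how quickly the spectrum of the kernel decays. Define the loss exponent $c_{\rm MF}:=\sup\{c\ge0: L_t=O(t^{-c})\}$, and define $c_{\rm NTK}$ and $S^{\rm NTK}$ from $L^{\rm NTK}_t$ in the same way.

**Theorem 1** (Informal version of Theorems 4 and 12, Corollary 5 and Proposition 11). *Let the neurons start uniformly on $\mathbb S^{d-1}$, $d\ge2$, and let the inputs be rotation invariant.*

1. *Suppose the kernel has a power-law spectrum and twice differentiable features. If $S<\infty$, then $L_t\asymp t^{-c}$ if and only if $L_t^{\rm NTK}\asymp t^{-c}$. For every target,*
$$c_{\rm MF}\le\max(2,\,c_{\rm NTK}),$$
*and the number $2$ cannot be lowered.*
2. *For the Gaussian kernel, both $(c_{\rm MF},c_{\rm NTK})=(\infty,1)$ and $(c_{\rm MF},c_{\rm NTK})=(1,\infty)$ occur.*

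Part 1 gives a lower bound on the loss of the nonlinear dynamics that can be read off from the target. The bound also holds for ReLU, with $3$ in place of $2$. Near the uniform distribution we obtain an exact description of the targets with $S<\infty$ (Theorem 6).

**Remark.** These results concern rates in $t$ at fixed $d$. The constants depend on $d$, so the results are compatible with the known advantages of feature learning in high dimension.

**Related Work**

*Loss decay as a hypothesis:* Before [GB26], the condition $\int t\sqrt{L_t}\,dt<\infty$ was used in [CRBV20] to control fluctuations. Wang and Yang [WY26] show, for fixed data, that loss decay slower than $t^{-2}$ does not imply polynomial width bounds. These works derive consequences of a decay rate. We study which targets have that rate.

*Convergence rates:* The closest work is [CCCF26, Theorem 1.4]. For the kernel $(-\Delta)^{-s}$ on the torus, it proves $L_t=O(t^{-(\gamma+s)/(s-1)})$ for a positive target in $H^{\gamma+s}$ and a nearby initial density in $H^\gamma$. It allows general initial densities, which we do not. From the uniform initialization on the sphere, we obtain this rate for targets in $H^\gamma$, saving $s$ derivatives. We also prove matching lower bounds, and a converse that needs no closeness assumption. Lin and Rigollet [LR26] prove global convergence at rate $o(1/t)$ when the target is uniform.

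*Scaling exponents:* Using a solvable linear model with power-law spectra, [BAP24] predict that feature learning leaves the exponent unchanged when $c_{\rm NTK}>1$. For the networks in part 1, we prove that it cannot improve the exponent when $c_{\rm NTK}\ge2$. The threshold $1$ does not carry over to them: for $d=2$, Proposition 11 has $c_{\rm NTK}=7/6$ and $c_{\rm MF}=2$.

**Notation.** Let $\mathbb S=\mathbb S^{d-1}$ and $n=d-1$, and let $\omega$ be the uniform probability measure on $\mathbb S$. Densities, $L^p$ norms and Sobolev norms are taken with respect to $\omega$. The operator $\Pi_\ell$ projects onto spherical harmonics of degree $\ell$, on which $-\Delta$ equals $\mu_\ell=\ell(\ell+n-1)$. We write $\Pi_{\ge R}=\sum_{\ell\ge R}\Pi_\ell$, and similarly for other ranges. A polynomial $g$ of degree at most $D\ge1$ satisfies the Bernstein–Nikolskii inequalities
$$\|\nabla^jg\|_\infty\lesssim D^{j+n/2}\|g\|_2,\qquad j=0,1,2.\tag{1}$$
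Fix a pole $e\in\mathbb S$. A function or measure is *zonal* if it is invariant under the orthogonal maps that fix $e$.

## 2 Setting and Preliminaries

### 2.1 Mean-Field and Lazy Dynamics

Let $f_\rho(x)=\mathbb E_{w\sim\rho}\sigma(w^\top x)$ and $K(w,w')=\mathbb E_x\sigma(w^\top x)\sigma(w'^\top x)$, where $x$ is rotation invariant. The integral operator $K$ multiplies harmonics of degree $\ell$ by a number $\kappa_\ell\ge0$. Its reproducing kernel Hilbert space has norm $\|u\|_{\mathcal H}^2=\sum_{\kappa_\ell>0}\kappa_\ell^{-1}\|\Pi_\ell u\|_2^2$.

The target is $f_{\rho^*}$ for a probability measure $\rho^*$ on $\mathbb S$. By compactness, no other target can have $L_t\to0$. The mean-field dynamics is
$$\partial_t\rho_t=\nabla\cdot(\rho_t\nabla u_t),\qquad u_t=K(\rho_t-\rho^*),\qquad\rho_0=1.$$
Thus $\rho_t=(\xi_t)_\#\omega$, where $\dot\xi_t=-\nabla u_t(\xi_t)$ and $\xi_0={\rm id}$. We have
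$$L_t=\|u_t\|_{\mathcal H}^2,\qquad \dot L_t=-2\int|\nabla u_t|^2\,d\rho_t,\qquad u_t=u_0+K(\rho_t-1).\tag{2}$$
The lazy dynamics is $\partial_tu=K\Delta u$, started from the same $u_0$. The NTK eigenvalues are $\lambda_\ell=\mu_\ell\kappa_\ell$, and
$$L_t^{\rm NTK}=\sum_{\ell\ge1}e^{-2\lambda_\ell t}\,\|\Pi_\ell u_0\|^2_{\mathcal H}.\tag{3}$$

### 2.2 Assumptions on the Spectrum

**Assumption P** (Power law). For some $s$ with $\alpha:=s-n/2>1$, we have $\kappa_\ell\asymp\ell^{-2s}$ on the set of $\ell\ge1$ where $\kappa_\ell\ne0$.

**Assumption E** (Entire kernel). Every $\kappa_\ell$ is positive, and $\kappa_\ell^{1/\ell}\to0$.

For standard Gaussian inputs and an integer $p\ge1$, the activation $\max(z,0)^p$ satisfies P with $\alpha=p+\frac12$ [Bac17, Appendix D]. The twice differentiable case in Theorem 1 is $\alpha>2$, where $\mathcal H\subset C^2$. The activation $\cos z+\sin z$ gives the Gaussian kernel $e^{-\|w-w'\|^2/2}$, which satisfies E. Under either assumption $K$ is $C^2$, so the dynamics is well posed.

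### 2.3 Regular Flows

**Definition 2.** Let $A_T=\int_0^T\|\nabla^2u_t\|_\infty\,dt$. The flow is *regular* if $A_\infty<\infty$.

Up to sign, $\nabla^2u_t$ is the local Hessian of [GB26], where the case $\theta=\frac12$ of the next lemma appears.

**Lemma 3.** *Under Assumption P, $\|\nabla^2u_t\|_\infty\lesssim L_t^\theta$ whenever $0\le\theta\le\frac12$ and $\theta<1-1/\alpha$.*

**Proof.** The block $g=\Pi_{[R,2R)}u_t$ satisfies $\|g\|_2\lesssim R^{-s}\sqrt{L_t}$. It also satisfies $\|g\|_2\lesssim R^{n/2-2s}$, because $\rho_t-\rho^*$ has total variation at most $2$. Interpolating and using (1) gives $\|\nabla^2g\|_\infty\lesssim L_t^\theta R^{2-2\alpha+2\theta\alpha}$. Sum over dyadic $R$. ∎

## 3 Technical Approach

This section gives intuition only. Under Assumption P, the lazy network at time $t$ has learned the degrees below $N_t\approx t^{1/(2s-2)}$ and has hardly changed the others. We show that a regular mean-field flow behaves in the same way.

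First, $\rho_t$ has little energy at degrees far above $N_t$, even when the target is rough (Lemma 8). A small loss therefore forces the target to be well approximated by polynomials, as in Bernstein's inverse theorems. Second, the degrees below $N_t$ are learned, and little of their error moves to higher degrees along the way (Lemma 9). The second step uses only the continuity of $\rho_t$. This is why no derivatives of the target are lost.

The following example indicates why the shape of the spectrum matters.

**Example** (Transport creates harmonics). On the circle, the flow $\dot\theta=-b(t)\sin\theta$ multiplies $\tan(\theta/2)$ by $e^{-\int b}$. It sends the uniform density to $1+2\sum_{j\ge1}\varepsilon^j\cos j\theta$, where $\varepsilon=\tanh(\frac12\int b)$. Likewise, learning frequency $N$ with amplitude $\varepsilon$ creates frequency $jN$ with amplitude $\varepsilon^j$.

Geometrically small harmonics are negligible against a power-law spectrum, but they are large against a superexponential one. If the target contains them, the mean-field network learns them at no extra cost and the lazy network does not. If the target lacks them, the mean-field network must spend a long time removing them.

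## 4 Formal Statement and Proof of the Result for Power-Law Spectra

### 4.1 Formal Theorem Statement

Assumption P holds throughout this section.

**Theorem 4** (Equivalence of learning curves). *Suppose the flow is regular. Then, for every $c>0$ and as $t\to\infty$:*

- *(a) $L_t=O(t^{-c})$ if and only if $L^{\rm NTK}_t=O(t^{-c})$.*
- *(b) $L_t\asymp t^{-c}$ if and only if $L^{\rm NTK}_t\asymp t^{-c}$.*
- *(c) $S<\infty$ if and only if $S^{\rm NTK}<\infty$.*

Combining this with Lemma 3 gives the following.

**Corollary 5.** *If $\alpha>2$ and $S<\infty$, then (a)–(c) hold. For any $\alpha>1$, put $c_*=\max(2,\frac{\alpha}{\alpha-1})$. Every target satisfies*
$$c_{\rm MF}\le c_*\qquad\text{or}\qquad c_{\rm MF}=c_{\rm NTK}.$$

Regularity itself can be verified on an open set of targets.

**Theorem 6.** *For every $\gamma>n/2$ there is $\varepsilon>0$ such that the flow is regular whenever $\|\rho^*-1\|_{H^\gamma}\le\varepsilon$.*

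**Remark** (Explicit criteria). For these targets, Theorem 4 and (3) give $L_t=O(t^{-(\gamma+s)/(s-1)})$. If moreover all $\kappa_\ell$ are positive, then (c) and (4) below show that
$$S<\infty\iff\sum_{j\ge0}2^{j(s-2)}\|\Pi_{[2^j,2^{j+1})}\rho^*\|_2<\infty.$$
Near the uniform density, the hypothesis of [GB26] is therefore membership of $\rho^*$ in the Besov space $B^{s-2}_{2,1}$.

### 4.2 Preliminary Lemmas and Notation

Put $a=s-1>\frac12$, $\delta=(2a-1)/4$ and $N_t=(1+t)^{1/(2a)}$. The nonzero NTK eigenvalues satisfy $\lambda_\ell\asymp\ell^{-2a}$. Define three nonincreasing functions on $[1,\infty)$, all equal to $\sqrt{L_0}$ at $1$:
$$E(R)=\|\Pi_{\ge R}u_0\|_{\mathcal H},\qquad F(N_t)=\sqrt{L_t},\qquad F^0(N_t)=\sqrt{L_t^{\rm NTK}}.$$
Splitting (3) into dyadic blocks gives, for some $b>0$,
$$E(R)\lesssim F^0(R)\lesssim\sum_{j\ge0}e^{-b4^{aj}}E\big(\max(1,2^{-j}R)\big).\tag{4}$$

We compare these functions using slowly varying weights, in the manner of the frequency envelopes of [Tao01]. For $\beta\ge s$, a *weight of order $\beta$* is a positive function $W$ with
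$$(R'/R)^{\beta-\delta}\le W(R')/W(R)\le(R'/R)^{\beta+\delta}\qquad(1\le R\le R').$$
Write $\|E\|_W=\sup_RW(R)E(R)$. Given $\beta$, let $k$ be the integer for which $p:=k+2-s$ lies in $(\beta-2\delta-1,\ \beta-2\delta]$. Then
$$k\ge1,\qquad 0<p\le\beta-2\delta,\qquad k+s=p+2a\ge\beta+2\delta.\tag{5}$$

The next three lemmas are proved in Section 4.4. In each, $A_T\le A<\infty$ and all times lie in $[0,T]$. The constants $C,b>0$ depend only on $K$, $\beta$ and $A$, and on $j$ in Lemma 7.

**Lemma 7** (Density). *We have $e^{-nA}\le\rho_t\le e^{nA}$, and for each integer $j\ge0$,*
$$\|\rho_t-1\|_{H^j}\le C\int_0^t\|u_\tau\|_{H^{j+2}}\,d\tau.$$
*If the flow is regular, then $\{\rho_t\}_{t\ge0}$ is equicontinuous and $E(R)=O(R^{-s})$.*

**Lemma 8** (High degrees barely change). *Let $W$ have order $\beta$. Suppose $WE\le M$ on $[1,\infty)$ and $WF\le M$ on $[1,N_T]$. Then, for $Q\ge N_t$,*
$$\int_0^t\|u_\tau\|_{H^{k+2}}\,d\tau\le\frac{CMN_t^{k+s}}{W(N_t)},\qquad \|\Pi_{\ge Q}(u_t-u_0)\|_{\mathcal H}\le\frac{CM}{W(Q)}\Big(\frac{N_t}{Q}\Big)^{\delta}.$$

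**Lemma 9** (Low degrees are learned). *For $Q\ge1$, define, with an infimum over polynomials $P$,*
$$\epsilon_Q=2e^{nA}\sup_{t\le T}\ \inf_P\Big(\|\rho_t-P\|_\infty+\frac{(\deg P)^3}{Q^2}\|P\|_\infty\Big).$$
*Then for $t\le t'$,*
$$\sqrt{L_{t'}}\le\|\Pi_{\ge Q}u_t\|_{\mathcal H}+\Big(\sqrt{\epsilon_Q}+e^{-b(t'-t)/Q^{2a}}\Big)\sqrt{L_t}.$$
*For a regular flow, $\epsilon_Q\to0$ as $Q\to\infty$, uniformly in $T$.*

### 4.3 Proof of Theorems 4 and 6

**Claim 10.** *Let the flow be regular and let $\beta\ge s$. For all weights $W$ of order $\beta$ with $\|E\|_W<\infty$,*
$$\|F\|_W\asymp\|E\|_W\asymp\|F^0\|_W,$$
*with constants independent of $W$.*

**Proof.** The second comparison follows from (4). Put $M_0=\|E\|_W$.

*Upper bound on $F$.* Fix $T<\infty$ and let $M=\max(M_0,\sup_{[1,N_T]}WF)$. For $B\ge2$ put $B'=B^{2+\beta/\delta}$. Given $R\in[BB',N_T]$, set $Q=R/B$, and choose $t<t'$ with $N_t=Q/B'$ and $N_{t'}=R$. Lemma 8 gives
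$$\|\Pi_{\ge Q}u_t\|_{\mathcal H}\le\frac{M_0+CM(B')^{-\delta}}{W(Q)}.$$
Inserting this into Lemma 9 yields
$$W(R)F(R)\le B^{\beta+\delta}M_0+M\Big[CB^{-\delta}+(BB')^{\beta+\delta}\Big(e^{-b(B^{2a}-1)}+\sqrt{\epsilon_Q}\Big)\Big].$$
Choose $B$ large, and then $\epsilon_*>0$ small, so that the bracket is at most $\frac12$ whenever $\epsilon_Q\le\epsilon_*$. Both choices depend only on $K,\beta,A$.

By Lemma 9, there is $Q_0$ independent of $T$ such that $\epsilon_Q\le\epsilon_*$ for $Q\ge Q_0$. The remaining values satisfy $R\le B\max(B',Q_0)$, and for these we use
$$W(R)F(R)\le R^{\beta+\delta}W(1)E(1)\le R^{\beta+\delta}M_0.$$
Hence $M\le C'M_0+M/2$, where $C'$ depends only on $K,\beta,A,Q_0$. Letting $T\to\infty$ gives $\|F\|_W\le2C'M_0$.

*Lower bound on $F$.* Now let $M=\max(M_0,\|F\|_W)$, and let $B\ge1$ be a new constant. For $Q\ge B$ choose $t$ with $N_t=Q/B$. Since $E(Q)\le\sqrt{L_t}+\|\Pi_{\ge Q}(u_t-u_0)\|_{\mathcal H}$, Lemma 8 gives
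$$W(Q)E(Q)\le B^{\beta+\delta}\|F\|_W+CB^{-\delta}M.$$
The same holds for $Q\le B$, since $E(Q)\le F(1)$. Choosing $B$ with $CB^{-\delta}\le\frac12$ gives $M\le2B^{\beta+\delta}\|F\|_W$. ∎

**Proof of Theorem 4.** By Lemma 7 and Claim 10, the functions $E,F,F^0$ are all $O(R^{-s})$. A loss of order $t^{-c}$ corresponds to $R^{-ac}$.

(a) We may assume $ac>s$. By (4), $F^0=O(R^{-ac})$ is equivalent to $E=O(R^{-ac})$. By Claim 10, this implies $F=O(R^{-ac})$.

Conversely, let $F=O(R^{-ac})$, and suppose we know that $E=O(R^{-\beta})$ for some $\beta\in[s,ac)$. Put $\delta'=\min(\delta,ac-\beta)$. For each $D\ge1$, the weight $W(R)=R^\beta\min(R,D)^{\delta'}$ has order $\beta$ and satisfies $\|E\|_W<\infty$. Therefore $\|E\|_W\lesssim\|F\|_W\lesssim1$, uniformly in $D$. Letting $D\to\infty$ gives $E=O(R^{-\beta-\delta'})$. Starting from $\beta=s$, finitely many such steps reach $ac$.

For (b) and (c), let $(F_1,F_2)$ be $(F,F^0)$ in either order. Suppose $F_1=O(R^{-\beta})$ with $\beta\ge s$. By the proof of (a), $E$ and $F_2$ are also $O(R^{-\beta})$. Claim 10 then applies to the weights $W_D(R)=R^\beta\min(R/D,D/R)^\delta$ and gives
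$$\|F_1\|_{W_D}\asymp\|F_2\|_{W_D}\qquad\text{uniformly in }D\ge1.\tag{6}$$

(b) If $F_1\asymp R^{-\beta}$, then necessarily $\beta\ge s$, and (6) gives $\|F_2\|_{W_D}\gtrsim1$. Also $W_D(R)F_2(R)\lesssim\min(R/D,D/R)^\delta$. So there is a constant $B$ such that every interval $[D/B,BD]$ contains a point $R$ with $F_2(R)\gtrsim R^{-\beta}$. By monotonicity, $F_2(D/B)\gtrsim D^{-\beta}$ for all $D\ge B$.

(c) The two integrals are comparable to $\sum_DD^{2a}F_i(D)$, summed over dyadic $D$. If $2a<s$, both are finite. Otherwise take $\beta=2a$ and suppose the sum for $F_1$ is finite. Then (6) applies, and
$$D^\beta F_2(D)\lesssim\sum_{R\text{ dyadic}}R^\beta F_1(R)\min(R/D,D/R)^\delta.$$
Summing over dyadic $D$ finishes the proof. ∎

**Proof of Theorem 6.** Take $\beta=s+\gamma$ and $W(R)=R^\beta$, so that $M_0=\|E\|_W\lesssim\|\rho^*-1\|_{H^\gamma}$. Let $\epsilon_*$ be the number chosen in Claim 10 for $A=1$. Fix $A_0\in(0,1]$ with $2e^n(e^{nA_0}-1)\le\epsilon_*$.

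Suppose $A_T\le A_0$. The choice $P=1$ shows that $\epsilon_Q\le\epsilon_*$ for all $Q\ge1$. The upper bound argument of Claim 10 then runs on $[0,T]$ with $Q_0=1$. It gives $F(R)\lesssim M_0R^{-\beta}$ on $[1,N_T]$, with a constant independent of $T$ and of the target.

On $J=[t,2t+1]\cap[0,T]$, the dissipation identity in (2) and Lemma 8 give, respectively,
$$\int_J\|u\|_{H^1}\lesssim\sqrt{(1+t)L_t}\lesssim M_0N_t^{-1-\gamma},\qquad\int_J\|u\|_{H^{k+2}}\lesssim M_0N_t^{k-\gamma}.$$
Fix $r\in(n/2,\gamma)$, and note that $k>\gamma$ by (5). Sobolev embedding, interpolation and Hölder's inequality give
$$\int_J\|\nabla^2u\|_\infty\lesssim\int_J\|u\|_{H^{r+2}}\lesssim M_0N_t^{r-\gamma}.$$
Summing over $t=2^j-1$ yields $A_T\le CM_0$, which is at most $A_0/2$ for small $\varepsilon$. By continuity, $A_T$ never reaches $A_0$. ∎

### 4.4 Proof of Preliminary Lemmas

**Proof of Lemma 7.** Liouville's formula reads
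$$\log\rho_t(\xi_t(w))=\int_0^t\Delta u_\tau(\xi_\tau(w))\,d\tau,\tag{7}$$
and it gives the density bounds.

For the Sobolev estimate, first let $u$ be a prescribed smooth potential. The function $h=\rho-1$ solves $\partial_th=\nabla u\cdot\nabla h+h\Delta u+\Delta u$. Apply a product $Z$ of at most $j$ generators of rotations and pair the result with $Zh$. The term $\nabla u\cdot\nabla Zh$ contributes $-\frac12\int\Delta u\,(Zh)^2$. Apart from $Z\Delta u$, every other term is a product of $i\le j$ derivatives of $h$ and at most $j+2-i$ derivatives of $u$.

The Gagliardo–Nirenberg–Moser inequality [Tay11, Ch. 13, §3] states that, for $i+i'\le j$,
$$\|\nabla^if\,\nabla^{i'}g\|_2\lesssim\|f\|_\infty\|g\|_{H^j}+\|f\|_{H^j}\|g\|_\infty.$$
Since $\|\nabla u\|_\infty\lesssim\|\nabla^2u\|_\infty$ on $\mathbb S$, we obtain
$$\tfrac d{dt}\|h\|_{H^j}\lesssim\|\nabla^2u\|_\infty\|h\|_{H^j}+(1+\|h\|_\infty)\|u\|_{H^{j+2}}.$$
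Grönwall's inequality gives the estimate. For general $u$, apply it to $e^{\eta\Delta}u$ and let $\eta\to0$. This smoothing is an average over rotations, so it increases neither norm of $u$, and the corresponding flows converge uniformly.

If the flow is regular, the right side of (7) is a continuous curve in $C(\mathbb S)$ with a limit at $t=\infty$. It is therefore an equicontinuous family. The maps $\xi_t^{-1}$ are $e^{A_\infty}$-Lipschitz, so $\{\rho_t\}$ is equicontinuous too.

Finally, (2) and the lower density bound give $\int_0^\infty\|\nabla u_t\|_2^2\,dt<\infty$. As $u_t$ has mean zero, $u_{t_i}\to0$ in $L^2$ along some sequence. Thus $u_0=\lim K(1-\rho_{t_i})$ belongs to $H^{2s}$, and $E(R)=O(R^{-s})$. ∎

**Proof of Lemma 8.** Since $p\le\beta-2\delta$,
$$\|\Pi_{\ge R}u_0\|_{H^{k+2}}\lesssim\sum_{j\ge0}(2^jR)^pE(2^jR)\lesssim MR^p/W(R).$$
In particular $u_0\in H^{k+2}$. The operator $K$ gains $2s>3$ derivatives. Alternating the last identity in (2) with Lemma 7, starting from $\rho_t\in L^2$, shows that $u_t$ is locally bounded in $H^{k+2}$. So $y(t)=\int_0^t\|u_\tau\|_{H^{k+2}}\,d\tau$ is finite.

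Split $u_t=\Pi_{<R}u_t+\Pi_{\ge R}u_0+\Pi_{\ge R}K(\rho_t-1)$. By Lemma 7,
$$\dot y\le C\Big(R^p\sqrt{L_t}+\frac{MR^p}{W(R)}+R^{-2a}y\Big).$$
Take $R=BN_t$, with $B\ge1$ so large that $CB^{-2a}\le\delta/(4a)$. Then
$$\frac d{dt}\big(N_t^{-\delta/2}y\big)\lesssim \frac{MN_t^{p-\delta/2}}{W(N_t)}.$$
Integrate, using $dt=2aN^{2a-1}dN$ and $W(N)\ge(N/N_t)^{\beta+\delta}W(N_t)$ for $N\le N_t$. Because $k+s\ge\beta+2\delta$, this gives the first bound.

For the second bound, (2) and Lemma 7 give $\|\Pi_{\ge Q}(u_t-u_0)\|_{\mathcal H}\lesssim Q^{-k-s}y(t)$. Now use (5) and $W(Q)\le(Q/N_t)^{\beta+\delta}W(N_t)$. ∎

**Proof of Lemma 9.** Let $\phi$ multiply degree $\ell$ by $\phi_\ell=\min(1,(\ell/Q-1)_+)$, and write $\mathcal B_\rho(f,g)=\int\rho\,\nabla f\cdot\nabla g\,d\omega$. Since $\phi$ commutes with $K$,
$$\tfrac d{dt}\|\phi u\|_{\mathcal H}^2=-2\mathcal B_{\rho_t}(\phi^2u,u).$$
For a polynomial $P$ of degree $D$, symmetrization gives the standard localization identity
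$$\mathcal B_P(\phi^2u,u)-\mathcal B_P(\phi u,\phi u)=\frac12\sum_{\ell,\ell'}(\phi_\ell-\phi_{\ell'})^2\,\mathcal B_P(\Pi_\ell u,\Pi_{\ell'}u).$$
Terms with $|\ell-\ell'|>D$ vanish, because $\nabla\cdot(P\nabla\Pi_\ell u)$ has degree at most $\ell+D$. The right side is thus at most $2D^3Q^{-2}\|P\|_\infty\|\nabla u\|_2^2$ in absolute value. Replacing $P$ by $\rho_t$ changes the left side by at most $2\|\rho_t-P\|_\infty\|\nabla u\|_2^2$.

Since $\mathcal B_{\rho_t}(\phi u,\phi u)\ge0$ and $-\dot L\ge2e^{-nA}\|\nabla u\|_2^2$, we conclude that $\frac d{dt}\|\phi u\|_{\mathcal H}^2\le-\epsilon_Q\dot L$. Consequently, for $\tau\ge t$,
$$\|\Pi_{\ge2Q}u_\tau\|^2_{\mathcal H}\le H:=\|\Pi_{\ge Q}u_t\|_{\mathcal H}^2+\epsilon_QL_t.$$
Also,
$$-\dot L_\tau\gtrsim\sum_{\ell<2Q}\lambda_\ell\|\Pi_\ell u_\tau\|_{\mathcal H}^2\gtrsim Q^{-2a}(L_\tau-H).$$
Hence $L_{t'}\le H+e^{-2b(t'-t)/Q^{2a}}L_t$, and we take square roots.

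For a regular flow, $\{\rho_t\}$ is precompact in $C(\mathbb S)$. Finitely many polynomials then approximate the whole family to any given accuracy, so $\epsilon_Q\to0$. ∎

## 5 Counterexamples

### 5.1 The Threshold 2 Is Sharp

**Proposition 11.** *Let $x\sim N(0,I_d)$, let $\sigma(z)=z+\varepsilon|z|^3$ with $\varepsilon>0$ small, and let $\rho^*=\delta_e$. Then Assumption P holds with $\alpha=\frac72$, and*
$$c_{\rm MF}=2,\qquad c_{\rm NTK}=\frac7{d+4}.$$

**Proof.** By parity, $K(w,w')=w^\top w'+\varepsilon^2K_1(w,w')$. The kernel $K_1$ has eigenvalues of order $\ell^{-n-7}$ at even degrees and zero at odd degrees. The space of harmonics of degree $\ell$ has dimension of order $\ell^{n-1}$, so $E(R)^2\asymp R^{-7}$. As $2a=d+4$, inequality (4) gives the value of $c_{\rm NTK}$.

The flow is zonal. Let $\theta$ be the angle to $e$, and put $v_t=\int(1-\cos\theta)\,d\rho_t$. Then
$$u_t=-v_t\cos\theta+\varepsilon^2g_t,\qquad g_t=K_1(\rho_t-\delta_e).$$
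For $f\in C^2$, Taylor expansion at $e$ gives $|\int f\,d\rho_t-f(e)|\lesssim v_t\|\nabla^2f\|_\infty$, because the linear term vanishes by symmetry. The space $\mathcal H_1$ of $K_1$ embeds in $C^2$, so by duality
$$\|\nabla^2g_t\|_\infty\lesssim\|g_t\|_{\mathcal H_1}\lesssim v_t.$$
In particular $L_t\lesssim v_t^2$. Since $\nabla g_t$ vanishes at both poles, $|\partial_\theta g_t|\lesssim v_t\sin\theta$.

For small $\varepsilon$, every neuron therefore satisfies $\dot\theta\le-\frac12v_t\sin\theta$. So $v_t$ is nonincreasing, and $\tan(\theta_t/2)\le e^{-Y_t/2}\tan(\theta_0/2)$, where $Y_t=\int_0^tv$. Now $1-\cos\theta\le2\tan^{1/2}(\theta/2)$, and the right side is $\omega$-integrable. Thus $\dot Y\lesssim e^{-Y/4}$, which gives $tv_t\le Y_t\lesssim\log(2+t)$. Hence $c_{\rm MF}\ge2$, and Corollary 5 gives equality. ∎

### 5.2 Entire Kernels

Identify zonal functions with functions of $z=w^\top e$. Under $\omega$, the variable $z$ has density proportional to $(1-z^2)^{n/2-1}$. Let $p_\ell$ be its orthonormal polynomials, with positive leading coefficients, and write $\hat g(\ell)=\int gp_\ell\,d\omega$.

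Let $X$ be the Fréchet space of real zonal functions with mean zero for which all the norms
$$|g|_p=\sup_{\ell\ge1}\kappa_\ell^{-p}|\hat g(\ell)|,\qquad p=1,2,\dots$$
are finite. Let $\mathcal U$ be the open set of strictly positive densities in $1+X$. Under Assumption E, formula (3) shows that $\mathcal U$ consists exactly of the positive continuous zonal densities with $c_{\rm NTK}=\infty$.

**Theorem 12.** *Suppose Assumption E holds.*

- *(a) There are $\nu>0$ and a family of zonal targets $\rho^*_\varepsilon$, for $\varepsilon$ in an interval around $0$, with densities bounded above and below, such that $L_t=O(e^{-2\nu t})$. For almost every $\varepsilon$, $c_{\rm NTK}=1$.*
- *(b) Outside a meagre subset of $\mathcal U$, every target has $c_{\rm MF}\le1$, and hence $S=\infty$. In a neighborhood of the uniform density in $\mathcal U$, every target has $L_t\le1/t$.*

The proofs are in Appendices A and B. The gap in (a) is the largest possible, because a bounded target density always gives $c_{\rm NTK}\ge1$. The last sentence of (b) shows that the slowdown occurs even for flows that converge to the target.

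## 6 Conclusions and Future Work

For power-law spectra, the condition that gives uniform-in-time propagation of chaos in [GB26] also forces the learning curve to have the lazy exponent. Any gain in the exponent from feature learning must occur where $S=\infty$. For entire kernels, fast mean-field training and fast lazy training are different properties, and neither implies the other.

We do not know whether the threshold $3$ for ReLU is sharp. We have not treated trained output weights, nonuniform initializations, or spectra between Assumptions P and E. Theorem 12(b) is a statement about generic targets, and it would be interesting to decide it for a specific one such as $\rho^*=1+\varepsilon z$.

## A Proof of Theorem 12(a)

The three-term recurrence gives a constant $C_0\ge2$ with
$$|p_\ell(z)|\le\big(C_0\max(1,|z|)\big)^\ell\qquad(z\in\mathbb C).\tag{8}$$
In particular, the leading coefficient of $p_\ell$ is at most $C_0^\ell$. Let $\mathcal H_0$ be the complexified space of zonal elements of $\mathcal H$ with mean zero. By (8) and Assumption E, its elements are entire, and $\sup_{|z|\le R}|u|\le C_R\|u\|_{\mathcal H}$. In the coordinate $z$, neurons move by
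$$\dot z=-(1-z^2)\,u_t'(z).\tag{9}$$

**Step 1: Constructing the targets.** We use a Lyapunov–Perron construction in which the target is one of the unknowns. Let $\lambda=\max_\ell\lambda_\ell$. Let $V$ be the span of the $p_\ell$ with $\lambda_\ell=\lambda$, and let $q$ be the largest such degree. Fix $\nu<\lambda$ larger than all the other NTK eigenvalues. Let $Y$ be the space of continuous paths in $\mathcal H_0$ with finite norm $\|u\|_Y=\sup_te^{\nu t}\|u_t\|_{\mathcal H}$.

For small $u\in Y$, the solutions $\xi_t(z)$ of (9) with $z\in[-1,1]$ stay in the disc of radius $2$. They converge as $t\to\infty$ and depend holomorphically on $u$. Put
$$m_\ell(t)=\int p_\ell(\xi_t)\,d\omega,\qquad\Gamma(u)_t=\sum_{\ell\ge1}\kappa_\ell\big(m_\ell(t)-m_\ell(\infty)\big)p_\ell.$$
Since $|m_\ell(t)-m_\ell(\infty)|\le C^\ell e^{-\nu t}\|u\|_Y$, the map $\Gamma$ is holomorphic from a ball of $Y$ into $Y$, and $\Gamma(0)=0$. A real fixed point of $\Gamma$ is the mean-field trajectory for the target $(\xi_\infty)_\#\omega$.

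On the component of degree $\ell$, the derivative $D\Gamma(0)$ acts as $u\mapsto\lambda_\ell\int_t^\infty u$. On paths in $V^\perp$ it has norm less than $1$. On $V$, consider the problem $u_t-\lambda\int_t^\infty u=g_t$ with $u_0=v$. For $U_t=\int_t^\infty u$, it reads
$$\dot U=-\lambda U-g,\qquad\lambda U_0=v-g_0,$$
and this has a unique solution in $Y$ because $\nu<\lambda$. So the map $u\mapsto(u-\Gamma(u),\Pi_Vu_0)$ from $Y$ to $Y\times V$ has an invertible derivative at $0$.

The inverse function theorem now gives fixed points $u^\varepsilon$ with $\Pi_Vu_0^\varepsilon=-\varepsilon\kappa_qp_q$, holomorphic in small complex $\varepsilon$. By uniqueness they are real for real $\varepsilon$. Let $\rho^*_\varepsilon$ be the corresponding targets. Then $L_t=O(e^{-2\nu t})$, and (7) bounds the densities above and below. By (3), $L_t^{\rm NTK}\le\|\rho_\varepsilon^*\|_2^2/t$, so $c_{\rm NTK}\ge1$.

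**Step 2: The leading harmonics do not cancel.** Expand $u^\varepsilon=\sum_{j\ge1}\varepsilon^ju^{(j)}$, with $u^{(j)}\in Y$. Similarly expand $(\xi_t)_\#\omega=\sum_{j\ge0}\varepsilon^j\rho_t^{(j)}$ as functionals on entire functions. Then $\rho^{(0)}=1$ and $u_t^{(1)}=-\kappa_qe^{-\lambda t}p_q$. For $j\ge1$,
$$\partial_t\rho^{(j)}=\sum_{i=1}^j\nabla\cdot\big(\rho^{(j-i)}\nabla u^{(i)}\big),\qquad\rho_0^{(j)}=0,\qquad\partial_tu^{(j)}=K\partial_t\rho^{(j)}.$$

Both $u^{(j)}$ and $\rho^{(j)}$ are polynomials of degree at most $jq$. To see this, assume it at all lower orders. For $\ell>jq$, the component of $u^{(j)}$ of degree $\ell$ is then a multiple of $e^{-\lambda_\ell t}$. It must vanish, since $\lambda_\ell<\nu$. The first equation then gives the degree bound for $\rho^{(j)}$.

Let $x_j(t)$ and $-y_j(t)$ be the coefficients of $z^{jq}$ in $\rho_t^{(j)}$ and $u_t^{(j)}$. The leading term of $\nabla\cdot(z^r\nabla z^{r'})$ is $-r'(r+r'+n-1)z^{r+r'}$. Therefore $x_0=1$, and
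$$\dot x_j=(jq+n-1)\sum_{i=1}^jiq\,y_i\,x_{j-i},\qquad\dot y_j=-\kappa_{jq}\dot x_j.$$

We show by induction that $y_j\ge0$ and $x_j\ge(x_1/n)^j\ge0$. This holds for $j=1$, where also $x_1(\infty)>0$. For $j\ge2$, the terms with $i<j$ are nonnegative, so $\dot y_j\le-\lambda_{jq}y_j$. The function $e^{\lambda_{jq}t}y_j$ is thus nonincreasing. It tends to zero because $\lambda_{jq}<\nu$, and so $y_j\ge0$. Keeping only the term $i=1$ now gives
$$\dot x_j\ge\frac{jq+n-1}{q+n-1}\,\dot x_1\,x_{j-1}\ge\frac jn\,\dot x_1\Big(\frac{x_1}n\Big)^{j-1},$$
which completes the induction.

The polynomial $p_{jq}$ is orthogonal to all polynomials of lower degree. Hence
$$g_j(\varepsilon):=\varepsilon^{-j}\int p_{jq}(\xi_\infty)\,d\omega$$
is holomorphic on a fixed disc $|\varepsilon|\le2er$. By (8) and the lower bound on $x_j(\infty)$, there is a constant $C$ with $|g_j|\le C^j$ on this disc and $g_j(0)\ge C^{-j}$.

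**Step 3: From $\varepsilon=0$ to almost every $\varepsilon$.** We use Cartan's minimum modulus theorem [Lev64, Ch. I, Theorem 11]. Suppose $g$ is holomorphic on $|\varepsilon|\le2er$, with $g(0)=1$ and $|g|\le M$, and let $0<\eta<1$. Then
$$\log|g|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M$$
on $|\varepsilon|\le r$, outside discs whose radii sum to at most $4\eta r$.

Apply this to $g_j/g_j(0)$. By Fatou's lemma, the real $\varepsilon\in[-r,r]$ that are exceptional for all large $j$ have measure at most $8\eta r$. Let $\eta\to0$. For almost every $\varepsilon$, there is then $b>0$ with $|\hat\rho^*_\varepsilon(jq)|\ge b^j$ for infinitely many $j$.

Along these $j$, put $t_j=1/\lambda_{jq}$. Assumption E gives $j=o(\log t_j)$, so
$$L^{\rm NTK}_{t_j}\ge e^{-2}\kappa_{jq}b^{2j}=t_j^{-1-o(1)}.$$
Thus $c_{\rm NTK}\le1$. ∎

## B Proof of Theorem 12(b)

### B.1 Generic Targets Are Slow

The idea is to continue the flow to real values $z>1$. A fast flow conserves the maximum of the continued cumulative mass. A high-degree perturbation of the target changes this maximum by more than it changes the network at any fixed time.

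For two targets, (2) and Grönwall's inequality give
$$\sup_w|\xi_T(w)-\tilde\xi_T(w)|\le C_T\|u_0-\tilde u_0\|_{\mathcal H}.\tag{10}$$
So the sets
$$\mathcal F_j=\{\rho^*\in\mathcal U:\ L_t\le j(1+t)^{-1-1/j}\text{ for all }t\}$$
are closed in $\mathcal U$. Their union is $\{c_{\rm MF}>1\}$. It suffices to show that each has empty interior.

**Claim 13.** *Fix $j$, $b>0$ and $R\ge2$. Uniformly over $\rho^*\in\mathcal F_j$ with $\rho^*\ge b$,*
$$\int_T^\infty\sup_{|z|\le R}|u_t(z)|\,dt\to0\qquad\text{as }T\to\infty.$$

**Proof.** Put $\eta=1/(2j)$ and $G_t=\|\nabla u_t\|_{L^2(\rho_t)}$. By (2), $\int_t^{2t}G\le\sqrt{tL_t}\lesssim t^{-\eta}$. The flow thus converges in the Wasserstein distance $W_1$. Its limit is $\rho^*$ because every $\kappa_\ell$ is positive, and $W_1(\rho_t,\rho^*)\lesssim t^{-\eta}$.

Let $D=\lceil\eta\log t/(2\log(C_0R))\rceil$ and $v=\Pi_{\le D}u_t$. By (8) and Assumption E, $|u_t-v|\lesssim t^{-3}$ on $|z|\le R$, and the same bound holds for the gradient on $\mathbb S$.

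By (1), the Lipschitz constant of $|\nabla v|^2$ is at most $CD^{n+3}\|\nabla v\|_2^2$. Hence, for large $t$,
$$\int|\nabla v|^2\,d\rho_t\ge\big(b-CD^{n+3}t^{-\eta}\big)\|\nabla v\|_2^2\ge\frac b2\|\nabla v\|_2^2.$$
Using (8) once more,
$$\sup_{|z|\le R}|u_t|\lesssim(C_0R)^D\|\nabla v\|_2+t^{-3}\lesssim t^{\eta/2}(G_t+t^{-3}).$$
Summing over dyadic time intervals bounds the integral by $CT^{-\eta/2}$. ∎

**Perturbing the target.** Suppose $\mathcal F_j$ has nonempty interior. Polynomials are dense in $X$, so the interior contains a polynomial $\rho^*$. After subtracting a small multiple of some $p_\ell$ of higher degree, we may assume that $\rho^*$ is nonconstant with negative leading coefficient. For a function $f$ and $x\ge1$, put
$$I_f(x)=\int_1^xf(z)(z^2-1)^{n/2-1}\,dz.$$
Since $\rho^*(1)>0$ and $I_{\rho^*}\to-\infty$, the function $I_{\rho^*}$ attains its maximum over $[1,\infty)$ at some $z_0>1$.

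For some integer $p\ge2$, the set $\mathcal F_j$ contains a $|\cdot|_{p-1}$-ball around $\rho^*$. It therefore contains
$$\tilde\rho^*=\rho^*+\kappa_N^pp_N$$
for all large $N$. Tildes will denote objects for this target. As $N\to\infty$, we have $\tilde\rho^*\to\rho^*$ locally uniformly on $\mathbb C$. Define $\theta\in(0,1)$ by $(1-\theta)(p+\frac12)=p+\frac14$, and fix $R$ with $R^\theta\ge4C_0^2(z_0+1)$.

**Continuing the densities.** Let $\psi$ be the flow map of (9) from time $T$ to time $\infty$. By Claim 13, applied on a larger disc, we can fix $T$ independent of $N$ so that $\psi$ and $\tilde\psi$ are holomorphic on $|z|<R+1$ and within $\frac1{10}$ of the identity in $C^1$ there. Both maps are real on the real axis and fix $\pm1$.

Since $\psi_\#\rho_T=\rho^*$, on $(-1,1)$ we have
$$\rho_T(z)=\rho^*(\psi(z))\,\psi'(z)\left(\frac{\psi(z)-1}{z-1}\cdot\frac{\psi(z)+1}{z+1}\right)^{n/2-1}.$$
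Each quotient is within $\frac1{10}$ of $1$ on the disc. The formula therefore extends $\rho_T$ to a bounded holomorphic function there, and a change of variables gives $I_{\rho_T}=I_{\rho^*}\circ\psi$ on $[1,R]$. The same holds with tildes, with bounds uniform in $N$. Put $h=\tilde\rho_T-\rho_T$.

**A lower bound on $h$.** Choose $y\in[1,z_0+1]$ with $\tilde\psi(y)=z_0$. By the maximality of $z_0$, and because $p_N\ge1$ on $[1,\infty)$,
$$I_h(y)=I_{\tilde\rho^*}(z_0)-I_{\rho^*}(\psi(y))\ge I_{\tilde\rho^*}(z_0)-I_{\rho^*}(z_0)\gtrsim\kappa_N^p.\tag{11}$$

**An upper bound on $h$.** We have $\|u_0-\tilde u_0\|_{\mathcal H}=\kappa_N^{p+1/2}$. By (8), (10) and Cauchy's estimate for $p_\ell'$,
$$|\hat h(\ell)|\lesssim(2C_0)^\ell\kappa_N^{p+1/2}.$$
Subtracting from $h$ its Taylor polynomial of degree $\ell-1$ also gives $|\hat h(\ell)|\lesssim R^{-\ell}$. Interpolating,
$$|\hat h(\ell)|\lesssim\kappa_N^{p+1/4}(2C_0R^{-\theta})^\ell.$$
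By the choice of $R$, the series $\sum_\ell\hat h(\ell)p_\ell$ converges uniformly on $|z|\le z_0+1$ and is $O(\kappa_N^{p+1/4})$ there. It equals $h$ by the identity theorem. This contradicts (11) as $N\to\infty$, so $\mathcal F_j$ has empty interior.

Finally, $S<\infty$ would imply $L_t\le S^2/t^2$ by monotonicity of the loss. So $c_{\rm MF}\le1$ forces $S=\infty$. ∎

### B.2 Convergence Near the Uniform Density

We use analytic norms with a time-dependent radius, a classical device (see [FT89]). Let $P_\ell=p_\ell/p_\ell(1)$, so that $|P_\ell|\le1$ on $\mathbb S$. For $f=\sum_\ell f_\ell P_\ell$ and $\tau\ge0$, set
$$[f]_\tau=\sum_\ell e^{\tau\ell}|f_\ell|,\qquad[f]'_\tau=\sum_\ell\ell e^{\tau\ell}|f_\ell|.$$
A product of positive definite kernels is positive definite, so $P_iP_j$ is a convex combination of the $P_\ell$ with $|i-j|\le\ell\le i+j$. Moreover,
$$2\nabla\cdot(P_i\nabla P_j)=\Delta(P_iP_j)+P_i\Delta P_j-P_j\Delta P_i.$$
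For $i,j\ge1$ and such $\ell$, we have $|\mu_\ell+\mu_j-\mu_i|\le4i\mu_j$. Hence, for $f$ with mean zero,
$$[\nabla\cdot(f\nabla u)]_\tau\le2[f]'_\tau\,[\Delta u]_\tau.$$

Let $g=\rho^*-1$ satisfy $[g]_1'\le\frac1{10}$. This defines a neighborhood of the uniform density in $\mathcal U$. The difference $r=\rho_t-\rho^*$ solves
$$\partial_tr=\Delta u+\nabla\cdot\big((g+r)\nabla u\big),\qquad(\Delta u)_\ell=-\lambda_\ell r_\ell.$$
Let $\tau(0)=1$ and $\dot\tau=-3[\Delta u_t]_\tau$, which is well defined because $u_t$ is entire. While $\tau>0$,
$$\frac d{dt}[r]_\tau\le[\Delta u]_\tau\big(-1+2[g]_1'-[r]'_\tau\big)\le-\frac45[\Delta u]_\tau.\tag{12}$$

To justify the termwise differentiation, regard $u$ as given. The Galerkin truncations of the resulting linear equation for $r$ satisfy the first inequality in (12) with $+1$ in place of $-1$. Passing to the limit, and using uniqueness for the linear equation, shows that $[r]_\tau$ and $\int[\Delta u]_\tau[r]_\tau'\,dt$ are finite on compact intervals where $\tau>0$.

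Integrating (12) gives $\int[\Delta u]_\tau\,dt\le\frac18$. So $\tau\ge\frac58$ for all time. It follows that $\|r\|_\infty\le\frac1{10}$ and $\rho_t\ge\frac45$. By the Poincaré inequality,
$$L_t=\int r\,u_t\,d\omega\le\|\nabla u_t\|_2.$$
Then (2) gives $\dot L_t\le-L_t^2$, and hence $L_t\le1/t$.

Since $\mathcal U$ is a Baire space, this neighborhood contains targets with $(c_{\rm MF},c_{\rm NTK})=(1,\infty)$. ∎
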